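# Ancestral Reinforcement Learning in Finite Populations: From Unbiased Gradients to Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Ancestral Reinforcement Learning (ARL) trains a population by selection and imitation: agents with higher returns leave more children, and each child imitates its parent. Nakashima and Kobayashi proved that, in an infinite population, the imitation step is proportional to an unbiased estimate of the gradient of population fitness. This leaves open what a finite population does, and whether it finds an optimal policy. In this work, we first give an exact gradient identity for populations of any size and composition. We then prove that, with tabular softmax policies in a deterministic finite-horizon problem, all agents become globally optimal almost surely. This holds for every population size $N\ge2$, every constant learning rate and every selection strength. The regret is almost surely logarithmic, and we find its exact constant when the optimal path is unique. For stochastic transitions, we prove convergence under an explicit bound on the selection strength and show that some bound is necessary.

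## 1 Introduction

Population methods for Reinforcement Learning (RL) keep several policies at once and let them compete. ARL, proposed by Nakashima and Kobayashi (2024), replaces the random mutation of a genetic algorithm with imitation of the parent's episode. The update contains no reward, so all information about rewards enters through the choice of parents.

The main theorem of that paper (its Theorem 2) says that the expected update is proportional to the gradient of the population fitness $\lambda=\beta^{-1}\log \mathbb E[e^{\beta R}]$. It has two limitations. Its proof takes the population to be infinite, with many copies of each policy. It also concerns a single generation, and so does not determine where the algorithm ends up.

The difficulty with a finite population is that an action affects survival twice. It determines the agent's own return, and it changes the policy with which the agent's descendants compete. For a large learning rate the second effect is not small. Moreover, chance alone can eliminate the best agent.

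In this paper, we remove both limitations without changing the algorithm. Theorem 1 is an exact gradient identity for finite populations, and it recovers the earlier theorem as $N\to\infty$. Our main result, Theorem 2, shows that **two agents already suffice for almost sure convergence to a global optimum**. It needs no condition on the learning rate, the selection strength, the initial policies or ties between returns. Theorem 3 treats stochastic transitions.

### Related Works

Imitation of parents under selection was studied by Xue and Leibler (2016). Nakashima and Kobayashi (2022) related it to the fitness gradient. Their gradient calculation also uses large-population dynamics.

Finite-sample effects are known for a related update, in which a group of episodes is drawn from one policy. For binary rewards, Tajwar et al. (2026) and Hernandez et al. (2026) identified the exact finite-group objective. The latter also showed that, with three or more reward levels, the exponentially weighted update is in general not the gradient of a fixed objective.

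For a single agent, Mei et al. (2024) proved that the softmax gradient bandit converges for every constant learning rate, with logarithmic pathwise regret. Robertson et al. (2025) extended the convergence to REINFORCE in finite-horizon problems with ties. These are the closest convergence results. They use unbiased gradients of the expected return, which ARL does not provide. We borrow their plan of proving infinite exploration and then inducting backward over the horizon.

Three other ideas come from earlier work. Following the surviving lineage is the common ancestor construction of population genetics (Fearnhead 2002; Taylor 2007). Small powers of probability ratios serve as Lyapunov functions in Jia and Ouyang (2026). The expansion of a fixation probability in the selection strength follows Rousset (2003). To our knowledge, no global convergence theorem was known for ARL with a finite population.

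## 2 Preliminary

### Reinforcement Learning

We consider a Markov Decision Process (MDP) with $K\ge2$ actions and finitely many states. The states form layers $\mathcal X_0=\{x^{(0)}\},\mathcal X_1,\dots,\mathcal X_{T-1}$, followed by a terminal state, and every state is reachable. A finite-horizon problem becomes layered when time is included in the state and the discount in the reward $r(x,a)$. Transitions are deterministic, $x^{(t+1)}=f(x^{(t)},a^{(t)})$, unless we say *general MDP*.

Policies are tabular softmax, $\pi_\theta(a\mid x)\propto e^{\theta(x,a)}$. A path $\tau$ has return $R(\tau)=\sum_t r(x^{(t)},a^{(t)})$ and forward probability $P_\theta(\tau)=\prod_t\pi_\theta(a^{(t)}\mid x^{(t)})$. Put $R^*=\max R$ and $D=\max R-\min R$, and assume $D>0$. The expected return and the population fitness are

$$J(\theta)=\sum_\tau P_\theta(\tau)R(\tau),\qquad \lambda(\theta)=\frac1\beta\log\sum_\tau P_\theta(\tau)e^{\beta R(\tau)}.$$

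Both have supremum $R^*$. We write $V^*,Q^*$ for the optimal value functions and $\Delta(x,a)=V^*(x)-Q^*(x,a)$. An action is *suboptimal* if $\Delta(x,a)>0$.

### Ancestral Reinforcement Learning

Fix a learning rate $\alpha>0$ and a selection strength $\beta>0$. The ancestral estimator is $g(\theta,\tau)=\nabla_\theta\log P_\theta(\tau)$. Algorithms 3 and 4 of Nakashima and Kobayashi (2024) update a population $\Theta_n=(\theta_{n,1},\dots,\theta_{n,N})$ as follows.

1. Each agent $i$ independently draws a path $\tau_{n,i}\sim P_{\theta_{n,i}}$.
2. Each of $N$ children independently picks parent $i$ with probability $q_{n,i}\propto e^{\beta R(\tau_{n,i})}$.
3. A child of $i$ receives the parameter $\theta_{n,i}+\alpha g(\theta_{n,i},\tau_{n,i})$.

If the parent used $a$ at $x$, step 3 adds $\alpha(\mathbf 1[b=a]-\pi_\theta(b\mid x))$ to each logit $\theta(x,b)$. Thus each logit moves by at most $\alpha$, and the sum of the logits at each state is conserved.

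Let $\mathcal F_n$ be generated by the paths and parent choices of the generations before $n$. The regret of the whole population is

$$\mathrm{Reg}_n=\sum_{m<n}\sum_{i=1}^N\sum_{(x,a)\in\tau_{m,i}}\Delta(x,a).$$

With deterministic transitions, the innermost sum equals $R^*-R(\tau_{m,i})$.

### Martingale Tools

We use the following facts for a filtration $(\mathcal K_n)$. For (M1) and (M4), see Williams (1991).

- **(M1)** If $E\in\mathcal K_\infty$, then $\mathbb P(E\mid\mathcal K_n)\to\mathbf 1_E$ almost surely (a.s.). In particular, $E$ occurs a.s. on $\{\limsup_n\mathbb P(E\mid\mathcal K_n)>0\}$.
- **(M2)** Let $X_n\ge0$ be uniformly bounded and $\mathcal K_{n+1}$-measurable. Then a.s. $\sum X_n$ and $\sum\mathbb E[X_n\mid\mathcal K_n]$ are both finite, or both infinite with partial sums whose ratio tends to one (Freedman 1973).
- **(M3)** If $W_n,e_n\ge0$ are adapted and $\mathbb E[W_{n+1}\mid\mathcal K_n]\le W_n+e_n$, then $W_n$ converges a.s. on $\{\sum e_n<\infty\}$ (Robbins and Siegmund 1971).
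- **(M4)** A nonnegative supermartingale started at $w$ reaches $w'$ with probability at most $w/w'$. A square-integrable martingale converges a.s. where its conditional variances are summable.

## 3 ARL in Finite Populations: Gradient Identity and Global Convergence

We say that agent $i$ *sweeps* generation $n$ if all children pick it. Whatever the paths are, each agent sweeps with probability at least

$$c:=(e^{-\beta D}/N)^N.$$

Sweeps therefore occur infinitely often. Hence each generation $n$ has exactly one agent $I_n$ whose descendants never die out. We call $(I_n)$ the *surviving lineage*, and write $\bar\theta_n=\theta_{n,I_n}$ and $\bar\tau_n=\tau_{n,I_n}$.

For finite $k\ge1$, let $I_n^k$ be the ancestor in generation $n$ of agent $1$ of generation $n+k$. Let $I_n^\infty=I_n$. Define

$$h_i^k(\Theta,\tau)=\mathbb P(I_0^k=i\mid\Theta_0=\Theta,\ \tau_{0,i}=\tau),\qquad 
\lambda_i^k(\theta;\Theta)=\frac1\beta\log\sum_\tau P_\theta(\tau)h_i^k(\Theta,\tau).$$

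The sweep bound gives $c\le h_i^k\le1$. We abbreviate $\bar h_n(\tau)=h^\infty_{I_n}(\Theta_n,\tau)$.

**Theorem 1.** *For every $N$, every $k\in\{1,2,\dots,\infty\}$ and every differentiable parametrization of positive policies,*

$$\mathbb E\big[g(\theta_{n,i},\tau_{n,i})\mid\mathcal F_n,\ I_n^k=i\big]=\beta\,\nabla_\theta\lambda_i^k(\theta;\Theta_n)\big|_{\theta=\theta_{n,i}}.$$

*For $k=1$, this vector is within $N^{-1}(e^{\beta D}-1)\max_\tau\|g(\theta_{n,i},\tau)\|$ of $\beta\nabla\lambda(\theta_{n,i})$, whatever the other agents' policies are.*

The objective in Theorem 1 moves with the population, so the identity alone does not give convergence. The next theorem shows that the objective stabilizes and that ARL maximizes it. Put

$$u_v(z)=\frac{e^{\beta z}}{e^{\beta z}+(N-1)e^{\beta v}}.$$

**Theorem 2.** *Let $N\ge2$ and $\alpha,\beta>0$, and let the initial softmax parameters be arbitrary. The following hold almost surely.*

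*(i) For every state $x$ and suboptimal action $a$, we have $\max_i\pi_{\theta_{n,i}}(a\mid x)\to0$. Hence $J(\theta_{n,i})$ and $\lambda(\theta_{n,i})$ tend to $R^*$ for every $i$. Moreover, $\bar h_n(\tau)\to u_{R^*}(R(\tau))$ for every $\tau$.*

*(ii) $\mathrm{Reg}_n=O(\log n)$, where the implied constant may be random.*

*(iii) If the optimal path $\tau^*$ is unique, then $R^*-J(\theta_{n,i})=n^{-1+o(1)}$ for every $i$, and*

$$\lim_{n\to\infty}\frac{\mathrm{Reg}_n}{\log n}=\frac{N}{\alpha K}\sum_{x\in\tau^*}\ \sum_{a:\,\Delta(x,a)>0}\frac{\Delta(x,a)}{1-e^{-\beta\Delta(x,a)}}\left(1+\frac{e^{-\beta\Delta(x,a)}}{N-1}\right).$$

The last factor is the exact price, per agent, of a finite population. It is always less than two.

In a general MDP, the initial state and the transitions are random. The agents may use independent simulators. Alternatively, they may share the environmental randomness within each generation, as in the lifted MDP of Nakashima and Kobayashi (2024). Now $D$ is the range of the returns of paths with positive probability. Let $\Delta_0$ be the smallest nonzero value of $|Q^*(x,a)-Q^*(x,b)|$. If there is none, every policy is optimal.

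**Theorem 3.** *In a general MDP, let $N\ge2$, $\alpha>0$ and $0<\beta\le\Delta_0/(4N^3D^2)$. Then, from any initial population, almost surely $\max_i\pi_{\theta_{n,i}}(a\mid x)\to0$ for every state $x$ and suboptimal action $a$, and $\mathrm{Reg}_n=O(\log n)$.*

## 4 Theoretical Basis of Finite-Population ARL

We prove Theorems 1 and 2 in four steps.

1. We compute the law of the episodes along the surviving lineage.
2. We give a criterion for convergence at a single state.
3. We show that the returns of the whole population concentrate on one value.
4. We show that this value is optimal.

Theorem 3 is proved in the Appendix.

### Step 1: The surviving lineage follows a gradient

*Proof of Theorem 1.* By the Markov property and Bayes' rule,

$$\mathbb P(\tau_{n,i}=\tau\mid\mathcal F_n,\ I_n^k=i)\ \propto\ P_{\theta_{n,i}}(\tau)\,h_i^k(\Theta_n,\tau).\tag{1}$$

The identity follows from $P_\theta\,g=\nabla P_\theta$.

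For $k=1$, we have $h_i^1(\Theta,\tau)=e^{\beta R(\tau)}\psi(\tau)$, where $\psi(\tau)=\mathbb E[(e^{\beta R(\tau)}+S)^{-1}]$ and $S$ is the total fitness of the other agents. Any two values of $\psi$ have ratio at most $1+\epsilon$, where $\epsilon=(e^{\beta D}-1)/N$. So the law (1) has density within $\epsilon$ of one relative to the law proportional to $P_\theta e^{\beta R}$. Under the latter law, $g$ has mean $\beta\nabla\lambda$. ∎

The $O(1/N)$ term is the usual bias of self-normalized importance sampling. From now on $k=\infty$. The $\sigma$-fields $\mathcal G_n=\mathcal F_n\vee\sigma(I_n)$ increase, because $I_n$ is the parent of $I_{n+1}$. By (1), the law of $\bar\tau_n$ given $\mathcal G_n$ is proportional to $P_{\bar\theta_n}\bar h_n$.

The lineage controls the whole population in the following sense.

**Lemma 4.** *(a) For an $(\mathcal F_n)$-stopping time $\sigma$ and a Borel set $O$,*

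$$\mathbb P(\sigma<\infty,\ \theta_{\sigma,i}\in O\text{ for some }i)\le c^{-1}\,\mathbb P(\sigma<\infty,\ \bar\theta_\sigma\in O).$$

*(b) Let $O_n$ be Borel sets. Almost surely, if some $\theta_{n,i}$ lies in $O_n$ for infinitely many $n$, then so does $\bar\theta_n$.*

*Proof.* We have $\mathbb P(I_n=i\mid\mathcal F_n)\ge c$ for every $i$, which gives (a). For (b), apply (M1) to $\bigcup_{n\ge m}\{\bar\theta_n\in O_n\}$ for each $m$. ∎

### Step 2: Convergence at a single state

Fix $x\in\mathcal X_t$. Write $\phi_n(a)=\bar\theta_n(x,a)$, $Z_n=\sum_ae^{\phi_n(a)}$ and $\pi_n(a)=e^{\phi_n(a)}/Z_n$. Let $\mathcal H_n$ be generated by $\mathcal G_n$ and the prefix of $\bar\tau_n$ up to its state in layer $t$. Then $\mathcal G_n\subset\mathcal H_n\subset\mathcal G_{n+1}$.

We call $n$ a *visit* if $\bar\tau_n$ passes through $x$. We write $\chi_n$ for the indicator of a visit and $a_n$ for the action used. At a visit, let $H_n(a)$ be the mean of $\bar h_n$ under $P_{\bar\theta_n}$, given the prefix and the action $a$. Put

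$$\bar H_n=\sum_a\pi_n(a)H_n(a),\qquad\rho_n(a)=H_n(a)/\bar H_n\in[c,1/c].$$

By (1), $\mathbb P(a_n=a\mid\mathcal H_n)=\pi_n(a)\rho_n(a)$ at a visit. The update rule gives

$$\phi_n(a)=\phi_0(a)+\alpha\big(C_n(a)-S_n(a)\big),\tag{2}$$

where $C_n(a)=\sum_{m<n}\chi_m\mathbf 1[a_m=a]$ and $S_n(a)=\sum_{m<n}\chi_m\pi_m(a)$.

The next three lemmas need no information on how survival depends on reward.

**Lemma 5 (exploration).** *Almost surely, every state is visited infinitely often. For every action $b$, we have $S_n(b)\to\infty$, and $\liminf\rho_n(b)\le1$ along the visits.*

**Lemma 6 (repetition).** *For $p,\epsilon>0$ there is $k=k(p,\epsilon)$ with the following property. If an action has probability at least $p$ at $x$, then after $k$ consecutive uses at $x$ it has probability at least $1-\epsilon$. Starting at such a visit, the lineage makes these $k$ uses with conditional probability at least $(cp)^k$.*

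**Lemma 7 (suppression).** *For $\kappa\in(0,1)$ there are $s,c_0,c_1,c_2>0$, depending only on $\kappa,c,K,\alpha$, with the following property. For each action $a$ there is a function $Y_n^a$ of $\phi_n$ such that*

$$c_0\,\pi_n(a)^{Ks}\le Y_n^a\le(K\pi_n(a))^s,\tag{3}$$

$$\mathbb E[Y_{n+1}^a\mid\mathcal H_n]\le Y_n^a\exp\Big(\chi_n\pi_n(a)\big(-c_1+c_2\mathbf 1[\rho_n(a)>1-\kappa]\big)\Big).\tag{4}$$

Inequality (4) does not involve the drift of the other actions. This is what allows ties. The three lemmas yield our criterion.

**Proposition 8.** *Write $Q=Q^*(x,\cdot)$. Suppose there are constants $\kappa,\delta>0$ such that, a.s., the following implication holds at all but finitely many visits:*

$$\pi_n(Q\ne v)\le\delta\text{ for some }v\quad\Longrightarrow\quad H_n(b)\ge H_n(a)+\kappa\ \text{ whenever }Q(b)>Q(a).\tag{5}$$

*Then a.s. $\pi_n(a)\to0$ and $C_n(a)=O(\log n)$ for every suboptimal $a$.*

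The proofs of Lemmas 5–7 and Proposition 8 are in the Appendix.

### Step 3: The population becomes neutral

In general $\bar h_n(\tau)$ is not a function of $R(\tau)$, because $\tau$ also changes the descendants' policies. This effect disappears when almost all episodes have the same return. For a return $v$, let $\mathcal N(v,\delta)$ be the set of populations with $P_{\theta_i}(R\ne v)\le\delta$ for every $i$.

**Lemma 9.** *For every $\epsilon>0$ there is $\delta>0$ such that $|h_i^\infty(\Theta,\tau)-u_v(R(\tau))|\le\epsilon$ for all $v,i,\tau$ and $\Theta\in\mathcal N(v,\delta)$.*

*Proof.* Condition on $\Theta_0=\Theta$ and $\tau_{0,i}=\tau$. Let $y_k$ be the fraction of generation $k$ that descends from $i$, and let $\tilde y_k$ be the sum of $q_{k,j}$ over these descendants. Since $\mathbb Ey_{k+1}=\mathbb E\tilde y_k$,

$$\mathbb Ey_m=\mathbb Eq_{0,i}+\sum_{k=1}^{m-1}\mathbb E[\tilde y_k-y_k].$$

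If all other returns in generation $0$ equal $v$, then $q_{0,i}=u_v(R(\tau))$. If all returns in generation $k$ equal $v$, then $\tilde y_k=y_k$. One update multiplies each path probability by at most $e^{2\alpha T}$, so the condition for generation $k$ fails with probability at most $Ne^{2\alpha Tk}\delta$. Finally, $y_m=\mathbf 1[I_0=i]$ once a sweep has occurred. Therefore

$$|h_i^\infty(\Theta,\tau)-u_v(R(\tau))|\le(1-c)^m+Nme^{2\alpha Tm}\delta.$$

Choose $m$ first and then $\delta$. ∎

Let $4\kappa_0$ be the minimum of $u_v(z)-u_v(z')$ over all returns $v$ and $z>z'$. It is positive because $N\ge2$. The key lemma says that a nearly deterministic population has a uniform chance of not leaving $\mathcal N(v,\delta)$ toward lower returns.

**Lemma 10.** *Let $\delta\in(0,1)$ be so small that Lemma 9 holds with $\epsilon=\kappa_0$. There is $\delta'>0$ with the following property. Suppose every agent of $\Theta_0$ gives probability at least $1-\delta'$ to one path with return $v$. Let $\sigma$ be the first $n$ with $\Theta_n\notin\mathcal N(v,\delta)$. Then*

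$$\mathbb P\Big(\sigma<\infty,\ \max_iP_{\theta_{\sigma,i}}(R<v)>\delta/2\Big)\le\tfrac12.$$

The policies away from the given path are arbitrary. The proof is in the Appendix.

**Proposition 11.** *Almost surely, there is a return $v$ such that $\max_iP_{\theta_{n,i}}(R\ne v)\to0$.*

*Proof.* Let $E_v$ be the event that $v$ is the largest return with $\limsup_n\max_iP_{\theta_{n,i}}(R=v)>0$. These finitely many events cover the probability space. Fix $v$ and a small $\delta$. Let $F$ be the event that $\Theta_n\in\mathcal N(v,\delta)$ for all large $n$. Let $U_m$ be the event that $P_{\theta_{n,i}}(R>v)>\delta/2$ for some $n\ge m$ and some $i$.

On $E_v$, there are $p>0$ and a path $\tau$ with return $v$ such that, infinitely often, some agent gives $\tau$ probability at least $p$. Consider such a time $n\ge m$, and put $k=k(p,\delta'/T)$. With probability at least $(cp)^k$, that agent plays $\tau$ and sweeps, and each of the next $k-1$ generations is also swept by an agent playing $\tau$. By Lemma 6, the resulting population satisfies the hypothesis of Lemma 10.

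An exit from $\mathcal N(v,\delta)$ not counted in Lemma 10 implies $U_m$. Hence $\mathbb P(F\cup U_m\mid\mathcal F_n)\ge(cp)^k/2$ infinitely often on $E_v$. By (M1), $F\cup U_m$ occurs a.s. on $E_v$ for every $m$. On $E_v$, the event $U_m$ fails for large $m$, so $F$ occurs. Let $\delta\to0$ along a sequence. ∎

### Step 4: The limit is optimal

*Proof of Theorem 2(i) and (ii).* By Proposition 11 and Lemma 9, $\bar h_n(\tau)\to u_v(R(\tau))$ for a random return $v$. We induct backward over the layers.

Fix $x\in\mathcal X_t$, and suppose the lineage's probabilities of suboptimal actions tend to zero in all later layers. Let $z_n$ be the reward collected before reaching $x$. Along the visits,

$$H_n(a)-u_v\big(z_n+Q^*(x,a)\big)\to0.$$

Each $z_n+Q^*(x,a)$ is the return of a complete path. So (5) holds with $\kappa=\kappa_0$, and Proposition 8 completes the induction. Lemma 4(b) extends the convergence to all agents. This forces $v=R^*$ and proves (i).

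For (ii), let $X_m$ indicate that generation $m$ is swept by an agent whose path contains a suboptimal action. Such an agent belongs to the surviving lineage, so $\sum_{m<n}X_m=O(\log n)$ by Proposition 8. Also,

$$\mathbb E[\mathrm{Reg}_{m+1}-\mathrm{Reg}_m\mid\mathcal F_m]\le c^{-1}TD\,\mathbb E[X_m\mid\mathcal F_m].$$

Two applications of (M2) give (ii). ∎

Part (iii) is proved in the Appendix.

## 5 Case Study

Three examples show why the hypotheses are needed.

### A single agent

Take $N=1$, one state and two actions with different rewards. The difference of the two logits is a martingale with bounded increments, so it a.s. does not tend to $\pm\infty$. Thus $N\ge2$ is necessary.

### The mixture update

Nakashima and Kobayashi (2024) also consider a natural-gradient rule. For $T=1$ it reads $\pi\leftarrow(\pi+\alpha\mathbf 1_a)/(1+\alpha)$. Suppose each agent initially gives a suboptimal action $a$ probability at least $p>0$. Then all agents play $a$ forever with probability at least

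$$\prod_{n\ge0}\big(1-(1-p)(1+\alpha)^{-n}\big)^N>0.$$

So Theorem 2 fails for this rule at every finite $N$. This is the premature commitment described by Mei et al. (2021).

### Strong selection in a general MDP

Let a safe action have return $0$. Let a risky action have a random return $X$ with $\mathbb EX<0$, produced by a random transition. Suppose the population converges to the safe action. The proof of Lemma 9 applies here, because the choice of action is independent of the environment. It gives $\rho_n(\text{risky})\to N\,\mathbb Eu_0(X)$. By Lemma 5, convergence to the optimum therefore has probability zero whenever $N\,\mathbb Eu_0(X)>1$.

First let $X=1$ with probability $3/4$ and $X=-4$ otherwise. Then $N\,\mathbb Eu_0(X)\ge\frac34\cdot\frac{2e^\beta}{e^\beta+1}>1$ for all $N\ge2$ and $\beta>\log2$. Hence Theorem 3 needs a bound on $\beta$.

Next let $X=-\Delta_0\pm1$ with equal probabilities, so that $D=2$. Fix $N\ge3$ and take $\beta=7\Delta_0$. As $\Delta_0\to0$,

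$$N\,\mathbb Eu_0(X)=1+\frac{N-1}{N}\Big(\frac{N-2}{2N}-\frac17\Big)\beta^2+O(\beta^3)>1.$$

For $N\ge3$, the threshold in Theorem 3 is therefore optimal up to a factor depending only on $N$.

## 6 Conclusion

We extended the gradient theorem for ARL to finite populations. We then proved that, with two or more agents, selection and imitation lead to a globally optimal policy. The convergence results concern tabular softmax policies, and they are pathwise and asymptotic. Finite-time bounds, shared parameters and the best dependence on $N$ in Theorem 3 remain open.

## Appendix

### Proof of Lemma 5

Work on the event that $x$ is visited infinitely often. Put $\Gamma_n=\sum_{m<n}\chi_m/Z_m$. A positive logit stays above $-\alpha$ after one step. A nonpositive logit decreases by at most $\alpha\chi_m/Z_m$ at step $m$. Hence, for all $a$,

$$\phi_n(a)\ge\min(\phi_0(a),0)-\alpha-\alpha\Gamma_n.$$

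The sum of the logits is conserved. So, for any action $b$,

$$\max_a|\phi_n(a)|=O(1+\Gamma_n),\qquad\Gamma_n=\sum_{m<n}\chi_m\pi_m(b)e^{-\phi_m(b)}.\tag{6}$$

Suppose $S_n(b)$ is bounded. Then $C_n(b)$ is bounded by (M2), and $\phi_n(b)$ is bounded by (2). By (6), all logits are bounded, so $\inf_n\pi_n(b)>0$. This contradicts the boundedness of $S_n(b)$. Therefore $S_n(b)\to\infty$, and $C_n(b)\to\infty$ by (M2).

Suppose $\rho_n(b)\ge1+\kappa$ at all late visits, for some $\kappa>0$. By (M2) and (2), $\phi_n(b)\ge\alpha\kappa S_n(b)/2$ for large $n$. Then $e^{-\phi_n(b)}\to0$, so (6) gives $\phi_n(b)=o(S_n(b))$. This is a contradiction.

Finally, $C_n(b)\to\infty$ implies that $f(x,b)$ is visited infinitely often. Induction from $x^{(0)}$ covers all states. ∎

### Proof of Lemma 6

A use of $a$ raises $\phi(a)-\phi(b)$ by at least $\alpha(1-\pi(a))$ for every $b\ne a$. So $\pi(a)$ increases. Its odds grow by a factor of at least $e^{\alpha\epsilon}$ as long as $\pi(a)<1-\epsilon$, which gives $k$. At each of the $k$ visits, the lineage uses $a$ with conditional probability at least $cp$. ∎

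### Proof of Lemma 7

Choose $\omega>0$ such that $(1-\kappa)(e^y-1)\le(1-\kappa/2)y$ for $0\le y\le\omega K$. Then choose $\Lambda>0$ such that $c^{-1}Ke^{-\Lambda}(e^\omega-1)\le\kappa\omega/4$. Put $s=\omega/\alpha$ and

$$\Phi_n=\sum_b\big(\phi_n(b)-\phi_n(a)+\Lambda\big)_+,\qquad Y_n^a=e^{-s\Phi_n}.$$

We have

$$\log\frac1{K\pi_n(a)}\le\max_b\phi_n(b)-\phi_n(a)\le\Phi_n\le K\Big(\Lambda+\log\frac1{\pi_n(a)}\Big).$$

This gives (3) with $c_0=e^{-sK\Lambda}$.

Inequality (4) is trivial unless $n$ is a visit. At a visit, let $U=\{b:\phi_n(b)\ge\phi_n(a)-\Lambda\}$ and $j=|U|$. Then $a\in U$ and $\pi_n(U^c)\le Ke^{-\Lambda}\pi_n(a)$. Bound $\Phi_{n+1}$ from below by keeping only the terms $b\in U$ and dropping the positive parts. This yields

$$\frac{\Phi_n-\Phi_{n+1}}\alpha\le\mathbf 1[a_n\notin U]-\pi_n(U^c)+j\big(\mathbf 1[a_n=a]-\pi_n(a)\big).$$

Discard the term $-\pi_n(U^c)$. The two indicators have disjoint supports, so $1+y\le e^y$ gives

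$$\mathbb E\Big[\frac{Y^a_{n+1}}{Y^a_n}\Bigm|\mathcal H_n\Big]\le\exp\Big(\pi_n(a)\big[\rho_n(a)(e^{\omega j}-1)-\omega j+c^{-1}Ke^{-\Lambda}(e^\omega-1)\big]\Big).$$

The square bracket is at most $-\kappa\omega/4+c^{-1}e^{\omega K}\mathbf 1[\rho_n(a)>1-\kappa]$. This proves (4). ∎

### Proof of Proposition 8

We may assume $\kappa\le1$ and $\delta\le\kappa/4$. Consider a visit at which (5) holds and $\pi_n(Q\ne v)\le\delta$. If $Q(a)<v$, then $\bar H_n-H_n(a)\ge(1-\delta)\kappa-\delta\ge\kappa/2$. The case $Q(a)>v$ is symmetric. Since $\bar H_n\le1$,

$$\rho_n(a)\le1-\kappa/2\ \text{ if }Q(a)<v,\qquad\rho_n(a)\ge1+\kappa/2\ \text{ if }Q(a)>v.\tag{7}$$

Fix $v$, and consider the event that $v$ is the largest value of $Q(a)$ among the actions with $\limsup\pi_n(a)>0$. On this event $\pi_n(Q>v)\to0$. By Lemma 6 and (M1), some action with value $v$ has $\limsup\pi_n(a)=1$. Thus $\liminf\pi_n(Q<v)=0$.

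Apply Lemma 7 with $\kappa/2$, and put

$$W_n=\min\Big(w,\sum_{a:\,Q(a)<v}Y_n^a\Big).$$

By (3), we can choose $w>0$ so that $W_n<w$ implies $\pi_n(Q<v)\le\delta/2$. Call a visit *exceptional* if (5) fails or $\pi_n(Q>v)>\delta/2$. At any other time, $\mathbb E[W_{n+1}\mid\mathcal H_n]\le W_n$. This is trivial if $W_n=w$ or $\chi_n=0$, and otherwise follows from (4) and (7). At an exceptional visit, $W_n$ increases by at most $w$.

On our event there are finitely many exceptional visits, so $W_n$ converges by (M3). Its lower limit is zero by (3). Hence $\pi_n(Q\ne v)\to0$. If $v<\max Q$, then (7) contradicts Lemma 5. So $v=\max Q$.

Now let $a$ be suboptimal. By (4),

$$Y_n^a\exp\Big(c_1S_n(a)-c_2\sum_{m<n}\chi_m\pi_m(a)\mathbf 1[\rho_m(a)>1-\kappa/2]\Big)$$

is a nonnegative supermartingale, and so it is a.s. bounded. By (7), the sum has finitely many nonzero terms. Then (3) gives $\pi_n(a)=O(e^{-c_3S_n(a)})$ with $c_3=c_1/(Ks)$. The increments of $e^{c_3S_n(a)}$ are therefore bounded, so $S_n(a)=O(\log n)$. By (M2), $C_n(a)=O(\log n)$. ∎

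### Proof of Lemma 10

We attach to each state a nondecreasing *level*, which records the return that the lineage has secured from that state. We then show that actions below the level are unlikely to regain probability.

Put $M=K^T$ and $\eta=\min(\kappa_0,\delta)/(3KT)$. The thresholds $\eta_{T-1},\dots,\eta_0\in(0,\eta)$ will be chosen in this order. In this proof, $\pi_n(a\mid x)$ means $\pi_{\bar\theta_n}(a\mid x)$.

**Levels.** The terminal state always has level $0$. Let $\ell_{-1}(x)$ be the smallest return-to-go from $x$. For $n\ge0$ and $x\in\mathcal X_t$, define, backward in $t$,

$$L_n(x,a)=r(x,a)+\ell_n(f(x,a)),$$

$$\ell_n(x)=\max\Big(\{\ell_{n-1}(x)\}\cup\{L_n(x,a):\pi_n(a\mid x)\ge1-\eta_t\}\Big).$$

Both quantities are $\mathcal G_n$-measurable and nondecreasing in $n$. Each is the return-to-go of some path from $x$. So $\ell_n(x)$ increases at most $M$ times.

We use the following terms at time $n$.

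- An action $a$ is *low* at $x$ if $L_n(x,a)<\ell_n(x)$, and *high* if $L_n(x,a)>\ell_n(x)$.
- A state is *unsettled* if one of its high actions has probability greater than $\eta$.
- A *failure* occurs at $(x,a)$ if $a$ is low and $\pi_n(a\mid x)>\eta$.

Let $\zeta$ be the time of the first failure.

**There are few unsettled visits.** Fix $x\in\mathcal X_t$ and put $k=k(\eta,\eta_t)$. Number the visits at which $x$ is unsettled. Start a trial at those numbered $1,k+1,2k+1,\dots$, by picking a high action with probability greater than $\eta$. The trial succeeds if the lineage uses that action at this visit and at the next $k-1$ visits.

Trials do not overlap. By Lemma 6, each succeeds with conditional probability at least $(c\eta)^k$, and each success raises $\ell(x)$. There are at most $M$ successes. Hence

$$\mathbb E[\text{number of visits at which }x\text{ is unsettled}]\le kM(c\eta)^{-k}.\tag{8}$$

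Let $\xi_n(x,a)$ be the probability under $\bar\theta_n$ that a path continued from $(x,a)$ meets an unsettled state in a later layer. Put

$$B(x,a)=\sum_n\chi_n\pi_n(a\mid x)\,\mathbf 1[\xi_n(x,a)>\eta].$$

By (1), given $\mathcal H_n$, the lineage meets such a state with probability at least $c\,\chi_n\pi_n(a\mid x)\xi_n(x,a)$. So $c\eta\,\mathbb EB(x,a)$ is at most the sum of the bounds (8) over the states in later layers. Consequently

$$\mathbb EB(x,a)\le b_t,\tag{9}$$

where $b_t<\infty$ depends on neither $\Theta_0$ nor $\eta_0,\dots,\eta_t$.

**Low actions are at a disadvantage.** Let $n<\min(\sigma,\zeta)$ be a visit to $x$, and let $z$ be the reward collected before $x$. Suppose that $a$ is low and $\xi_n(x,a)\le\eta$.

Since there is no failure at time $n$, a forward path from $x$ uses a low action with probability at most $KT\eta$. If it uses none, its return-to-go is at least $\ell_n(x)$, by telescoping. Lemma 9 gives

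$$\bar H_n\ge u_v(z+\ell_n(x))-KT\eta-\kappa_0.$$

A forward path continued from $(x,a)$ later uses a high action with probability at most $\eta+KT\eta$. If it uses none, its return-to-go from $x$ is at most $L_n(x,a)$. Hence

$$H_n(a)\le u_v(z+L_n(x,a))+(KT+1)\eta+\kappa_0.$$

The two arguments of $u_v$ are distinct returns of complete paths. Therefore

$$\bar H_n-H_n(a)\ge2\kappa_0-(2KT+1)\eta\ge\kappa_0,\quad\text{so}\quad\rho_n(a)\le1-\kappa_0.\tag{10}$$

**Failures are unlikely.** No action is low with respect to $\ell_{-1}$. Since $L_n(x,a)$ is nondecreasing, $a$ can become low only at a time $\nu$ when $\ell(x)$ increases. At that time another action has probability at least $1-\eta_t$, so $\pi_\nu(a\mid x)\le\eta_t$. There are at most $M$ such stopping times $\nu$.

Apply Lemma 7 with $\kappa_0$. For each such $\nu$, the process

$$Y_n^a\exp\Big(-c_2\sum_{m=\nu}^{n-1}\chi_m\pi_m(a\mid x)\mathbf 1[\rho_m(a)>1-\kappa_0]\Big),\qquad n\ge\nu,$$

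is a nonnegative supermartingale with initial value at most $(K\eta_t)^s$.

Fix $B_0>0$. Suppose that a failure occurs at $(x,a)$ at the finite time $\zeta\le\sigma$, and that $B(x,a)\le B_0$. For one of the times $\nu$, the action $a$ is low throughout $[\nu,\zeta]$. By (10), the corresponding sum is at most $B_0$ at $n=\zeta$. By (3), that supermartingale reaches $c_0\eta^{Ks}e^{-c_2B_0}$. Thus (9), (M4) and a union bound give

$$\mathbb P\big(\zeta<\infty,\ \zeta\le\sigma,\ \text{failure at }(x,a)\text{ at time }\zeta\big)\le\frac{b_t}{B_0}+\frac{M(K\eta_t)^se^{c_2B_0}}{c_0\eta^{Ks}}.$$

For $t=T-1,\dots,0$ in turn, choose $B_0$ large and then $\eta_t$ small. We can thereby make the sum of these bounds over all $(x,a)$ at most $c/2$, uniformly in $\Theta_0$.

**End of the proof.** Take $\delta'=\min_t\eta_t$. Backward induction along the given path shows that $\ell_0(x^{(0)})\ge v$. If $\sigma<\zeta$, then at time $\sigma$ a forward path avoids all low actions with probability at least $1-KT\eta$. Such a path has return at least $v$. So $P_{\bar\theta_\sigma}(R<v)\le KT\eta<\delta/2$ in this case, and

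$$\mathbb P\big(\sigma<\infty,\ P_{\bar\theta_\sigma}(R<v)>\delta/2\big)\le c/2.$$

Lemma 4(a) completes the proof. ∎

### Proof of Theorem 2(iii)

**The lineage.** Fix a state $x$ on $\tau^*$. It has a unique optimal action $a^*$. For $a\ne a^*$, put

$$\Sigma_n(a)=\sum_{m<n}\pi_m(a),\qquad\varrho_a=Nu_{R^*}\big(R^*-\Delta(x,a)\big)=\frac{N}{1+(N-1)e^{\beta\Delta(x,a)}}<1.$$

Also put $k_a=\alpha(1-\varrho_a)$. By Lemma 5, $\Sigma_n(a)\to\infty$.

By part (i), a forward path passes through $x$ with probability tending to one. Conditioned on using $(x,a)$, it has return $R^*-\Delta(x,a)$ with probability tending to one. Part (i) also gives $\sum_\tau P_{\bar\theta_n}(\tau)\bar h_n(\tau)\to1/N$. Hence

$$\mathbb P(\bar\tau_n\text{ uses }(x,a)\mid\mathcal G_n)\sim\varrho_a\pi_n(a),\qquad\mathbb E[\chi_n\pi_n(a)\mid\mathcal G_n]\sim\pi_n(a).$$

By (M2) and (2), $\phi_n(a)\sim-k_a\Sigma_n(a)$.

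Put $G_n=\sum_{m<n}1/Z_m$. Then

$$G_n=\sum_{m<n}\big(\Sigma_{m+1}(a)-\Sigma_m(a)\big)\,e^{(k_a+o(1))\Sigma_m(a)}.$$

The increments of $\Sigma_m(a)$ are at most one, so comparison with an integral gives $\log G_n\sim k_a\Sigma_n(a)$. Thus $\phi_n(a)\sim-\log G_n$ for every $a\ne a^*$. Conservation of the sum of the logits then gives $Z_n=G_n^{K-1+o(1)}$. A second comparison with an integral yields

$$n=\sum_{m<n}(G_{m+1}-G_m)Z_m=G_n^{K+o(1)}.$$

Therefore $\pi_n(a)=n^{-1+o(1)}$ and $\Sigma_n(a)\sim(\log n)/(Kk_a)$.

Let $d(\theta)=R^*-J(\theta)$. Splitting paths by their first deviation from $\tau^*$ and using part (i), we get

$$d(\bar\theta_n)\sim\sum_{x\in\tau^*}\sum_a\Delta(x,a)\,\pi_{\bar\theta_n}(a\mid x).$$

So $d(\bar\theta_n)=n^{-1+o(1)}$. Put $A_n=\sum_{m<n}d(\bar\theta_m)$. Since

$$\frac1{1-\varrho_a}=\frac{1+e^{-\beta\Delta(x,a)}/(N-1)}{1-e^{-\beta\Delta(x,a)}},$$

the ratio $NA_n/\log n$ tends to the constant in the theorem.

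**The population.** Apply Lemma 4(b) to $O_n=\{\theta:d(\theta)\notin[n^{-1-\epsilon},n^{-1+\epsilon}]\}$ for each rational $\epsilon>0$. This shows that $d(\theta_{n,i})=n^{-1+o(1)}$ for all $i$. It remains to prove $\mathrm{Reg}_n\sim NA_n$.

Let $\nu_n$ be the last swept generation before $n$, or $0$ if there is none. Then $A_{\nu_n}$ is $\mathcal F_n$-measurable. Also $n-\nu_n=O(\log n)$ a.s., by the Borel–Cantelli lemma. Both $A_n$ and $A_{n+1}$ lie in $[A_{\nu_n},A_{\nu_n}+e_n]$, where

$$e_n=\sum_{m=\nu_n}^n\max_id(\theta_{m,i})=n^{-1+o(1)}$$

is $\mathcal F_n$-measurable. The martingale

$$\mathbb E[A_n\mid\mathcal F_n]-\sum_{m<n}\mathbb E[d(\bar\theta_m)\mid\mathcal F_m]$$

has increments $\mathbb E[A_{n+1}\mid\mathcal F_{n+1}]-\mathbb E[A_{n+1}\mid\mathcal F_n]$, whose absolute values are at most $e_n$. It converges by (M4). Since $|A_n-\mathbb E[A_n\mid\mathcal F_n]|\le e_n$, we obtain

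$$A_n=\sum_{m<n}\sum_i\mathbb P(I_m=i\mid\mathcal F_m)\,d(\theta_{m,i})+O(1).$$

By part (i) and Lemma 9, $\mathbb P(I_m=i\mid\mathcal F_m)\to1/N$. By (M2), $\mathrm{Reg}_n\sim\sum_{m<n}\sum_id(\theta_{m,i})$. Hence $\mathrm{Reg}_n\sim NA_n$. ∎

### Extension to General MDP

Now $P_\theta$ includes the initial and transition probabilities, which do not depend on $\theta$. Both simulation schemes have the following properties.

- Each agent's path has marginal law $P_\theta$.
- Each generation uses fresh randomness.
- Given an agent's prefix, its next action is independent of the other agents' paths.

Steps 1 and 2 used deterministic transitions in only two places. One is the $O(1/N)$ comparison with $\lambda$, which we do not need here. The other is the last paragraph of the proof of Lemma 5. By (1), the lineage moves from $(x,b)$ to $x'$ with $\mathcal H_n$-conditional probability at least $c\,\chi_n\pi_n(b)$ times the transition probability. So (M2) again shows that every possible successor is visited infinitely often. The same argument applies to the initial states.

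It remains to replace Step 3, which the following lemma does.

**Lemma 12.** *Under the assumptions of Theorem 3, there is $\delta>0$ with the following property. Consider a visit to $x\in\mathcal X_t$ with $\pi_n(Q^*(x,\cdot)\ne v)\le\delta$ for some $v$. Suppose that, at every state in a later layer, $\bar\theta_n$ gives the suboptimal actions total probability at most $\delta$. Then*

$$H_n(b)-H_n(a)\ge\frac{\beta\Delta_0}{8N}\quad\text{whenever }Q^*(x,b)>Q^*(x,a).$$

*Proof.* Restart the process from $\Theta_n$, and let $i$ be the value of $I_n$. In the restarted process, condition only on agent $i$ following the given prefix and then using $a$. Define $y_k$ and $\tilde y_k$ as in Lemma 9. Put $F_m^a(\beta)=\mathbb Ey_m$, viewed as a function of the selection strength. At the actual selection strength, $F_m^a(\beta)\to H_n(a)$ as $m\to\infty$.

**Second derivative.** Let $0\le\beta\le1/(2ND)$. This range contains that of Theorem 3, because $\Delta_0\le D$. Given generation $k$ and its paths, $Ny_{k+1}$ is binomial with parameters $N$ and $\tilde y_k$. Moreover, $\tilde y_k=wy_k/(wy_k+1-y_k)$ for some $w\in[e^{-\beta D},e^{\beta D}]$. It follows that $\tilde y_k(1-\tilde y_k)\le e^{\beta D}y_k(1-y_k)$, and so

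$$\mathbb E[y_{k+1}(1-y_{k+1})]\le(1-1/N)\,e^{\beta D}\,\mathbb E[y_k(1-y_k)].$$

Let $L$ be the first $k$ with $y_k\in\{0,1\}$. Before $L$ we have $y_k(1-y_k)\ge y_0(1-y_0)$, because $y_0=1/N$. Hence $\mathbb P(L>k)\le e^{-k/(2N)}$ and $\mathbb EL\le3N$.

Write $R_{k,j}$ for the return of agent $j$ in generation $k$, and $p_k(j)$ for the parent picked by child $j$. The probability of a history up to time $m\wedge L$ depends on $\beta$ only through $\prod_{k<m\wedge L}\prod_jq_{k,p_k(j)}$. Its first two logarithmic derivatives are $U$ and $-V$, where

$$U=\sum_{k<m\wedge L}\sum_j\Big(R_{k,p_k(j)}-\sum_lq_{k,l}R_{k,l}\Big),\qquad V=N\sum_{k<m\wedge L}\mathrm{Var}_{q_k}(R_{k,\cdot}).$$

The terms of $U$ are martingale differences, so $\mathbb EU^2=\mathbb EV\le ND^2\,\mathbb EL/4$. There are finitely many such histories, and $y_m=y_{m\wedge L}\in[0,1]$. Therefore

$$|(F_m^a)''(\beta)|=\big|\mathbb E[y_m(U^2-V)]\big|\le N^2D^2.\tag{11}$$

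**First derivative.** We have $F_m^a(\beta)=1/N+\sum_{k<m}\mathbb E[\tilde y_k-y_k]$. At $\beta=0$, the difference $\tilde y_k-y_k$ vanishes and has derivative $N^{-2}\sum_{j,l}(R_{k,j}-R_{k,l})$. Here $j$ runs over the descendants of $i$ and $l$ over the other agents.

At $\beta=0$, parents are picked uniformly regardless of the episodes, and $\mathbb E[y_k(1-y_k)]=\frac{N-1}{N^2}(1-1/N)^k$. Given the genealogy, each line of descent evolves as ARL with one agent. Let $\mu_k(a)$ be the expected return in generation $k$ of this one-agent process, started from agent $i$ under our conditioning. The expected returns of agents not descended from $i$ do not depend on $a$. Hence

$$(F_m^b)'(0)-(F_m^a)'(0)=\frac{N-1}{N^2}\sum_{k<m}(1-1/N)^k\big(\mu_k(b)-\mu_k(a)\big).\tag{12}$$

**The inherited terms are small.** The assumption on later layers gives $\mu_0(b)-\mu_0(a)\ge\Delta_0-TD\delta$.

Let $k\ge1$. After $k$ updates, the probabilities assumed to be at most $\delta$ are at most $\delta e^{2\alpha k}$. Consider a modified return. It replaces the return-to-go by $v$ on arrival at $x$, and by $V^*$ on arrival in layer $t+1$ by any other route. Its expectation is within $TD\delta e^{2\alpha k}$ of the expected true return.

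The expected modified return depends only on the logits at the states other than $x$ in layers $0,\dots,t$. In the one-agent process, the joint law of these logits does not depend on the action first used at $x$. Thus

$$|\mu_k(b)-\mu_k(a)|\le D\min\big(1,\,2T\delta e^{2\alpha k}\big).$$

By dominated convergence, we can fix $\delta$, independently of the population, so that the sum in (12) is at least $3\Delta_0/4$ for every $m\ge1$. Taylor's theorem with (11) now gives

$$F_m^b(\beta)-F_m^a(\beta)\ge\frac{3\beta\Delta_0}{8N}-\beta^2N^2D^2\ge\frac{\beta\Delta_0}{8N}.$$

Let $m\to\infty$. ∎

*Proof of Theorem 3.* Induct backward over the layers. Once the lineage's probabilities of suboptimal actions tend to zero in all later layers, Lemma 12 gives (5) at all but finitely many visits to $x$. Proposition 8 completes the induction, and Lemma 4(b) extends the convergence to all agents. The proof of Theorem 2(ii) then applies without change. ∎
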